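\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title[Stability of coherence]{Stability of coherence and a Shapley--Folkman theorem for bounded law-invariant sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\osc}{\operatorname{osc}}
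\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\begin{abstract}
A capital rule can be almost subadditive and yet far from every coherent risk
measure. We prove that law invariance excludes this, for bounded positions on
$(0,1]$ or on any number of equally likely scenarios. If a law-invariant,
monetary, positively homogeneous rule is subadditive up to $\delta$ per unit of
range, then a surcharge of at most $\delta\log_2(1/\delta)+5\delta$ per unit of
range makes it coherent. As a dimension-free bound this is optimal up to
$O(\delta)$. It follows that estimators which satisfy the coherence axioms and
all replication identities approximately are close to one coherent population
risk. The method also gives a Shapley--Folkman theorem without dimension. For
$N$ law-invariant sets of $[0,1]$-valued positions, each point of the convex
hull of their sum differs from a point of the sum by a residual of size
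$O(\log N)$, whose tails are doubly exponential uniformly in $N$. Both orders
are sharp. We deduce the worst-case order of the convexity gap in risk sharing
with bounded shares and arbitrary bounded law-invariant costs, for every
law-invariant coherent valuation of the unallocated remainder.
\end{abstract}
\maketitle

\section{Introduction}

The coherence axioms of \cite{ADEH} are exact statements. Aichele, Cialenco,
Jelito and Pitera \cite{ACJP} require them of the map from a sample to a capital
figure, and show that several standard estimators violate them. Kania
\cite{Kania} proves that law-invariant coherent estimators at different sample
sizes come from a single population risk precisely when replicating the
scenarios has no effect. These results give no information about a rule that
misses the axioms by a small amount. The difficulty is subadditivity. It tests
two positions at a time, whereas a dual representation controls sums of
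arbitrary length, and small violations can accumulate along a long sum.

We determine how far they can accumulate. The answer does not depend on the
number of scenarios, because convex hulls of bounded law-invariant sets are
reached by short sums. The same geometry controls the non-convexity of a market
with many different participants.

Throughout, $\Omega$ is either $(0,1]$ with Lebesgue measure or
$\Omega_n=\{1/n,2/n,\ldots,1\}$ with the uniform probability. A position is an
element of $L^\infty(\Omega)$, and positive values are profits. A functional on
$L^\infty(\Omega_n)=\R^n$ is thus an estimator at sample size $n$. Suprema and
infima of positions are essential. We write $X\sim Y$ for equality in law and put
\[
 \osc X=\sup X-\inf X,\qquad \U=\{X:0\leqslant X\leqslant1\}.
\]
A real functional $R$ is \emph{monetary} if it is non-increasing and
$R(X+b)=R(X)-b$ for $b\in\R$. It is \emph{coherent} if it is also positively
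homogeneous and subadditive. Call $R$ \emph{$\delta$-coherent} if it is monetary,
positively homogeneous, and
\begin{equation}\label{eq:defect}
 R(X+Y)\leqslant R(X)+R(Y)+\delta(\osc X+\osc Y)
 \qquad\text{for all }X,Y.
\end{equation}

\begin{maintheorem}\label{thm:stability}
Let $0<\delta\leqslant1$.
\begin{enumerate}
\item For every law-invariant $\delta$-coherent $R$ there is a law-invariant
coherent $\rho$ such that
\begin{equation}\label{eq:surcharge}
 R(X)\leqslant\rho(X)\leqslant
 R(X)+\bigl(\delta\log_2(1/\delta)+5\delta\bigr)\osc X
 \qquad\text{for all }X.
\end{equation}
\item On $(0,1]$, and on $\Omega_n$ for $n\geqslant9\delta^{-2}$, there is a
law-invariant $\delta$-coherent $R$ for which
$R\leqslant\rho\leqslant R+\omega\osc$, with $\rho$ coherent, forces
$\omega\geqslant\delta\log_2(1/\delta)-3\delta$.
\item On $(0,1]$, and on some $\Omega_n$, there is a $\delta$-coherent $R$, not
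required to be law invariant, for which $|R-\rho|\leqslant\omega\osc$, with
$\rho$ coherent, forces $\omega\geqslant1/6$.
\end{enumerate}
\end{maintheorem}

Hyers and Ulam \cite{HyersUlam} showed that an approximately convex function of
$n$ variables is close to a convex one. The best constant in their theorem has
order $\log n$ \cite{DHR2002}, and the statement fails in infinite dimensions
\cite{CasiniPapini}. This contrasts with the dimension-free theorem of Kalton
and Roberts \cite{KaltonRoberts} on nearly additive set functions. For
Lipschitz functions, Maurey's sampling argument \cite{Pisier} removes the
dimension in spaces of non-trivial type; see \cite{Bruck,DHR2000} for the
corresponding results on sets. Monetary functionals are Lipschitz only for the
supremum norm. There sampling gives a bound of order
$\delta\log(\delta^{-1}\log n)$, and part (3) shows that some dependence on $n$
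is unavoidable without symmetry.

The other axioms may be relaxed at the same time. Write $P_x$ for the empirical
law of a sample $x$.

\begin{maintheorem}\label{thm:reconstruction}
Let $0<\delta\leqslant1$ and let $R_n:[0,1]^n\to\R$, $n\geqslant1$. Suppose that,
for all $n$, all $x,y\in[0,1]^n$ and all $s\in[0,1]$,
\begin{align}
 R_n(sx+(1-s)y)&\leqslant sR_n(x)+(1-s)R_n(y)+\delta,\label{eq:ax-convex}\\
 R_n(x)&\leqslant R_n(y)+\sup(y-x)+\delta,\label{eq:ax-monetary}\\
 |R_n(sx)-sR_n(x)|&\leqslant\delta.\label{eq:ax-homogeneous}
\end{align}
Suppose also that $|R_n(x)-R_m(z)|\leqslant\delta$ whenever $P_x=P_z$. Then there
is a law-invariant coherent $\rho$ on $L^\infty(0,1]$ with
\[
 |R_n(x)-\rho(P_x)|\leqslant\delta\log_2(1/\delta)+11\delta
 \qquad(n\geqslant1,\ x\in[0,1]^n).
\]
The order $\delta\log(1/\delta)$ cannot be improved as $\delta\downarrow0$.
\end{maintheorem}

The exact case is \cite[Proposition~6.1]{Kania}, which we use in the last step
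of the proof. Both stability theorems rest on the next result. A set of
positions is law invariant if, together with $X$, it contains every $X'\sim X$.

\begin{maintheorem}\label{thm:caratheodory}
Let $A\subseteq\U$ be law invariant and let $N\geqslant1$. Every point of
$\conv A$ is within $9/N$, in the supremum norm, of a convex combination of $N$
points of $A$. The order $1/N$ is optimal among bounds independent of $\Omega$.
\end{maintheorem}

For a general subset of $[0,1]^n$, sampling gives the rate $\sqrt{\log n/N}$,
and on $(0,1]$ there is no uniform rate \cite{Bruck}. When $A$ consists of a
single law on an atomless space, Mao and Wang \cite{MaoWang2015} identify the
limiting set of averages through the convex order. Theorem~\ref{thm:caratheodory}
allows an arbitrary family of laws. It also applies to a fixed scenario table,
where no scenario can be subdivided.

We next take one position from each of $N$ different sets, with no freedom to
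choose weights. Let $\|W\|_{(t)}$ be the average of $|W|$ over its largest
fraction $t$ of outcomes, and define
\begin{equation}\label{eq:Lambda}
 \Lambda_N(t)=1+\log\min\{N,\log(e/t)\},\qquad0<t\leqslant1.
\end{equation}
The letter $C$ denotes absolute constants.

\begin{maintheorem}\label{thm:SF}
Let $A_1,\ldots,A_N\subseteq\U$ be law invariant, and let
$Y\in\conv(A_1+\cdots+A_N)$. There are $X_i\in A_i$ such that the residual
$W=Y-\sum_iX_i$ satisfies
\begin{equation}\label{eq:SF}
 \|W\|_{(t)}\leqslant C\Lambda_N(t)\qquad(0<t\leqslant1).
\end{equation}
Conversely, for every $\Omega$ and $N$ there are such sets, each containing at
most two laws, and a point $Y$ for which every choice of the $X_i$ gives
$\|W\|_{(t)}\geqslant(\Lambda_N(t)-4)/12$ for all $t\in\Omega$.
\end{maintheorem}

In particular, $\|W\|_\infty\leqslant C(1+\log N)$ and
\[
 \Pbb\bigl(|W|>C(1+u)\bigr)\leqslant\exp(1-e^u)\qquad(u\geqslant0).
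\]
Every moment of the residual is therefore bounded independently of $N$ and
$\Omega$. On $n$ scenarios, the largest possible distance in the supremum norm,
over all $N$, has order $\log\log n$.

The Shapley--Folkman--Starr theorem \cite{Starr} also bounds the residual
independently of $N$, but its bound grows polynomially with the dimension; see
the survey \cite{FMMZ}. For general sets that growth is necessary. If the $\xi_i$
are independent fair Bernoulli variables, $A_i=\{\xi_i,1-\xi_i\}$ and $Y=N/2$,
then every residual has supremum norm $N/2$ and standard deviation $\sqrt N/2$.
The second assertion needs only pairwise independence, which is possible on at
most $2N$ scenarios. Our upper bound adapts the iterated rounding of Karmarkar
and Karp \cite{KarmarkarKarp} and Bohus \cite{Bohus}. The factor $\log N$ is
familiar from the discrepancy of permutations and monotone matrices
\cite{EPR,NNN}, and the lower bound uses the known discrepancy of the Haar
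system; compare \cite{Kunisky}. To these tools we add a rounding theorem for sums
of permutahedra and simultaneous control of all tail levels.

The last main result concerns risk sharing. Each of $N$ participants takes a
share in $\U$, at a cost given by a bounded law-invariant function
$R_i:\U\to\R$. No convexity or continuity is assumed. The unallocated remainder
is valued by a law-invariant coherent $\rho$. The pooled requirement is
\begin{equation}\label{eq:pool}
 V(X)=\inf\left\{\sum_{i=1}^NR_i(X_i)+\rho\Bigl(X-\sum_{i=1}^NX_i\Bigr):
                  X_1,\ldots,X_N\in\U\right\}.
\end{equation}
For monetary $R_i$, the constraint amounts to $\osc X_i\leqslant1$. Let
$\overline V$ be the largest convex minorant of $V$. Let $\Gamma_N(\rho)$ be the
supremum of $V(X)-\overline V(X)$ over all positions $X$ and all such costs. We
regard $\Lambda_N$, restricted to $\Omega$, as a position.

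\begin{maintheorem}\label{thm:sharing}
For every law-invariant coherent $\rho$ and every $N\geqslant1$,
\[
 \frac{\rho(-\Lambda_N)-5}{12}\leqslant\Gamma_N(\rho)\leqslant C\rho(-\Lambda_N).
\]
The lower bound already holds when each $R_i$ is the minimum of two convex,
law-invariant, monetary functionals.
\end{maintheorem}

Aubin and Ekeland \cite{AubinEkeland} bound such gaps in terms of the number of
coupling constraints, which here is the number of scenarios.
Theorem~\ref{thm:sharing} replaces that number by the risk of one explicit loss.
For expected shortfall at tail probability $\alpha$, the gap is at most
$C(1+\log\log(e/\alpha))$, however many participants and scenarios there are. On
$(0,1]$ the gap is $o(\log N)$ exactly when $\rho$ meets the criterion for uniform
estimability in \cite{Kania}; see Corollary~\ref{cor:profile}.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:rounding} proves
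the rounding theorem. Theorem~\ref{thm:caratheodory} is proved in
Section~\ref{sec:short}, and Theorems~\ref{thm:stability}
and~\ref{thm:reconstruction} in Section~\ref{sec:stability}.
Sections~\ref{sec:SF} and~\ref{sec:sharing} treat Theorems~\ref{thm:SF}
and~\ref{thm:sharing}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Risk conventions}

A monetary functional satisfies $R(X)\leqslant R(Y)+\sup(Y-X)$, so it is
$1$-Lipschitz for the supremum norm. If it is invariant under the
measure-preserving automorphisms of $\Omega$, then it is law invariant. Indeed,
rounding two equidistributed positions to the same fine grid produces simple
positions that differ by an automorphism.

With $q_X$ the lower quantile function, expected shortfall is
\[
 \ES_t(X)=-\frac1t\int_0^tq_X(u)\,du,\qquad0<t\leqslant1.
\]
It is coherent, non-increasing in $t$, and additive on positions that are
non-decreasing functions on $\Omega$. The quantity $\|W\|_{(t)}=\ES_t(-|W|)$ is a
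norm, and it increases to $\|W\|_\infty$ as $t\downarrow0$. By the Kusuoka
representation \cite{Kusuoka,JST} and its finite form \cite{ACJP,Kania}, every
law-invariant coherent $\rho$ is a supremum of mixtures of the functionals
$\ES_t$, $t\in\Omega$. Hence
\begin{equation}\label{eq:order}
 \ES_t(X)\leqslant\ES_t(Y)\ \text{ for all }t\in\Omega
 \quad\Longrightarrow\quad\rho(X)\leqslant\rho(Y).
\end{equation}

The function $\Lambda_N$ is non-increasing, and
$\Lambda_N(ut)\leqslant\Lambda_N(t)+\log(1/u)$ for $0<u\leqslant1$. Integrating
in $u$ gives, on either kind of space,
\begin{equation}\label{eq:Lambda-ES}
 \ES_t(-\Lambda_N)\leqslant\Lambda_N(t)+1\quad(0<t\leqslant1),\qquad
 \ES_t(-\Lambda_N)\geqslant\Lambda_N(t)\quad(t\in\Omega).
\end{equation}

\subsection{Permutahedra}

For $q\in\R^n$, let $q^\downarrow$ be its non-increasing rearrangement, $T_k(q)$
the sum of its $k$ largest entries, and $\Pi(q)$ the convex hull of its
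rearrangements. By Rado's theorem \cite{MOA}, $z\in\Pi(q)$ if and only if
$T_k(z)\leqslant T_k(q)$ for all $k$, with equality for $k=n$. For non-increasing
$q,q'$ we have
\begin{equation}\label{eq:perm}
 \Pi(q+q')=\Pi(q)+\Pi(q'),\qquad
 \Pi(q)\subseteq\Pi(q')+\|q-q'\|_\infty[-1,1]^n.
\end{equation}
The identity holds because the support function of $\Pi(q)$ is
$u\mapsto u^\downarrow\cdot q$. For the inclusion, apply the same average of
permutations to $q$ and to $q'$.

\subsection{Sparse weights}

We use the following fact about basic solutions repeatedly. If a non-empty
bounded polytope is defined by $\lambda\geqslant0$ and $p$ linear equations, then
every linear function attains its minimum on it at a point with at most $p$
non-zero coordinates. The next lemma keeps $p$ small.

\begin{lemma}\label{lem:pin}
Let $q\in[0,B]^n$ be non-increasing and let $K\geqslant1$ be an integer. There is
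a set of at most $2K$ indices such that every non-increasing $q'$ which agrees
with $q$ at these indices satisfies $\|q'-q\|_\infty\leqslant B/K$.
\end{lemma}

\begin{proof}
Partition $[0,B]$ into $K$ intervals of length $B/K$. The preimage of each is an
interval of indices; take its endpoints when it is non-empty. Between these
endpoints, monotonicity confines $q$ and $q'$ to the same interval of values.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let finitely many non-increasing $q_a\in[0,1]^n$, real costs $\gamma_a$, a
probability vector $(\lambda_a)$ and an integer $K\geqslant1$ be given. There is
a probability vector $(\lambda_a')$ with at most $2K+1$ non-zero entries such that
\[
 \Bigl\|\sum_a(\lambda_a'-\lambda_a)q_a\Bigr\|_\infty\leqslant\frac1K,\qquad
 \sum_a\lambda'_a\gamma_a\leqslant\sum_a\lambda_a\gamma_a.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pin} to $\sum_a\lambda_aq_a$. Minimise the cost over the
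probability vectors that preserve the selected coordinates, and take a basic
solution.
\end{proof}

\subsection{From finite models to populations}

Our constructions take place on $\Omega_n$. The following lemma carries them to
$(0,1]$ while preserving the prescribed laws exactly.

\begin{lemma}\label{lem:transfer}
Fix a finite set $\mathcal A$, numbers $\lambda_a\geqslant0$ for $a\in\mathcal A$,
a compact set $\mathcal K\subseteq(\mathcal A\times[0,1])^N$ and a function
$\beta:(0,1]\to[0,\infty)$. Suppose that, on every $\Omega_n$ and for every family
$(X_a)$ in $\U$, there are $(a_i,\mu_i)_{i=1}^N\in\mathcal K$ and
$X_i'\sim X_{a_i}$ with
\begin{equation}\label{eq:transfer}
 \Bigl\|\sum_a\lambda_aX_a-\sum_i\mu_iX'_i\Bigr\|_{(t)}\leqslant\beta(t)
 \qquad(0<t\leqslant1).
\end{equation}
Then, for every $\varepsilon>0$, the same holds on $(0,1]$ with
$\beta+\varepsilon$ in place of $\beta$.
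\end{lemma}

\begin{proof}
Suppose first that $\mathbf X=(X_a)$ has finitely many values. Approximate its
law by laws on the same values with masses in $n^{-1}\mathbb Z$, and apply the
hypothesis on $\Omega_n$. The resulting joint laws of
$(\mathbf X,X'_1,\ldots,X'_N)$ live on one finite set. Along a subsequence they
converge, the indices $a_i$ are constant, and the weights $\mu_i$ converge. In
the limit, $\mathbf X$ has its original law and $X'_i\sim X_{a_i}$.
Inequality~\eqref{eq:transfer} persists, since its left side is continuous in the
joint law and the weights. Each level set of $\mathbf X$ is atomless. Subdividing
these sets realises the limiting law without changing $\mathbf X$.

In general, round every $X_a$ down to a multiple of $\eta>0$ and apply the first
case. On each level set of the resulting $X_i'$, replace its constant value by a
variable having the conditional law of $X_{a_i}$ given that rounded value. This
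restores the law of $X_{a_i}$. The residual changes by at most
$(N+\sum_a\lambda_a)\eta$ in the supremum norm.
\end{proof}

\section{Rounding sums of permutahedra}\label{sec:rounding}

When the laws of the summands are fixed, the residual is no larger than the range
of one summand.

\begin{theorem}\label{thm:rounding}
Let $q_1,\ldots,q_N\in\R^n$ satisfy $\osc q_i\leqslant B$. For every
$y\in\Pi(q_1)+\cdots+\Pi(q_N)$ there are rearrangements $x_i$ of $q_i$ with
$\|y-\sum_ix_i\|_\infty\leqslant B$.
\end{theorem}

The case of a constant vector $y$ is the row-sum balancing problem of
\cite{CoffmanYannakakis}. For a general target we round a vertex along a forest,
an idea from the scheduling algorithm of Lenstra, Shmoys and Tardos \cite{LST}.

\begin{proof}
Let $(z_1,\ldots,z_N)$ be a vertex of the non-empty polytope
\[
 \mathcal Q=\Bigl\{(z_1,\ldots,z_N):z_i\in\Pi(q_i),\ \sum_iz_i=y\Bigr\}.
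\]
For each $i$, list the scenarios so that $z_i$ is non-increasing, and cut the
list after every rank $k$ with $T_k(z_i)=T_k(q_i)$. This partitions the scenarios
into sets $S$, and we call each pair $(i,S)$ a block. If $S$ occupies the ranks
$k+1,\ldots,k'$, let $q_{i,S}$ be the segment of $q_i^\downarrow$ with these
ranks. By construction,
\begin{equation}\label{eq:block}
 T_l(z_i|_S)<T_l(q_{i,S})\quad(0<l<|S|),\qquad
 T_{|S|}(z_i|_S)=T_{|S|}(q_{i,S}).
\end{equation}
These relations survive every sufficiently small perturbation of $z_i$ with sum
zero on each of its blocks. They imply $z_i|_S\in\Pi(q_{i,S})$ for each $S$, and
hence $z_i\in\Pi(q_i)$.

Form a bipartite graph by joining each block $(i,S)$ to the scenarios in $S$.
Suppose that it contains a cycle
\[
 j_1,\ (i_1,S_1),\ j_2,\ (i_2,S_2),\ \ldots,\ j_p,\ (i_p,S_p),\ j_{p+1}=j_1.
\]
For each $l$, add $\eta(e_{j_l}-e_{j_{l+1}})$ to $z_{i_l}$, where $e_j$ is the
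$j$th coordinate vector. The perturbations have sum zero on each block, and they
cancel in $\sum_iz_i$. They do not cancel in the tuple $(z_i)$, since distinct
blocks with the same index $i$ are disjoint. For small $\eta$ of either sign the
perturbed tuple lies in $\mathcal Q$, which is impossible at a vertex. Thus the
graph is a forest.

Root each tree at a scenario. We construct the $x_i$ by assigning, in each block
$(i,S)$, the entries of $q_{i,S}$ to the scenarios of $S$. By \eqref{eq:block},
each $z_i(j)$ with $j\in S$ lies between the smallest and the largest entry of
$q_{i,S}$. Every assignment therefore has errors $x_i(j)-z_i(j)\in[-B,B]$. At one
chosen scenario of the block we can make the error non-negative or non-positive,
by giving it the largest or the smallest entry.

Process the scenarios from the roots downwards. When $j$ is reached, the only
block containing it that has been assigned is its parent, if it has one. The
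accumulated error at $j$ then lies in $[-B,B]$. Assign the child blocks of $j$
one at a time, each time making the new error at $j$ opposite in sign to the
accumulated one. The accumulated error stays in $[-B,B]$. No later assignment
involves $j$, so the proof is complete.
\end{proof}

The constant is optimal: for $N=1$, $q_1=e_1$ and $y=(1/n,\ldots,1/n)$, the error
is $1-1/n$.

\section{Short convex combinations}\label{sec:short}

We prove Theorem~\ref{thm:caratheodory} in a form that also controls a cost.

\begin{proposition}\label{prop:short}
Let finitely many $X_a\in\U$, real costs $\gamma_a$ and a probability vector
$(\lambda_a)$ be given. For every $N\geqslant1$ there are indices $a_i$, positions
$X_i'\sim X_{a_i}$ and a probability vector $(\mu_i)_{i=1}^N$ such that
\[
 \Bigl\|\sum_a\lambda_aX_a-\sum_{i=1}^N\mu_iX_i'\Bigr\|_\infty\leqslant\frac9N,
 \qquad\sum_{i=1}^N\mu_i\gamma_{a_i}\leqslant\sum_a\lambda_a\gamma_a.
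\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to obtain the error $8/N$ on $\Omega_n$.
If $N\leqslant8$, use a single position of least cost. Otherwise put
$K=\lfloor N/3\rfloor\geqslant N/4$ and $q_a=X_a^\downarrow$, and take $\lambda'$
from Lemma~\ref{lem:sparse}. By \eqref{eq:perm}, the vector $\sum_a\lambda_aX_a$
belongs to $\Pi(\sum_a\lambda_aq_a)$. It is therefore within $1/K$ of some
$y\in\Pi(\sum_a\lambda'_aq_a)$.

Split each non-zero $\lambda'_a$ into $\lceil K\lambda'_a\rceil$ equal parts. This
gives fewer than $K+(2K+1)$ weights $\mu_i$, hence at most $N$, and each is at most
$1/K$. Let $a_i$ be the index from which $\mu_i$ arose. Then
$y\in\sum_i\Pi(\mu_iq_{a_i})$, and Theorem~\ref{thm:rounding} applies with $B=1/K$.
The total error is at most $2/K\leqslant8/N$. Add zero weights if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:caratheodory}]
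The upper bound is Proposition~\ref{prop:short} with zero costs. For optimality,
work on $\Omega_{2N}$ or $(0,1]$, and let $A$ consist of the indicators of events
of probability $1/(2N)$. The constant $1/(2N)$ belongs to $\conv A$, whereas every
combination of $N$ members vanishes with probability at least $1/2$.
\end{proof}

A rule that is not subadditive rewards splitting a position among subsidiaries.
Wang \cite{Wang} studies the saving available from unlimited splitting. The next
statement bounds what is lost by allowing only $N$ subsidiaries.

\begin{corollary}
Let $R$ be law invariant, monetary and positively homogeneous. Let $X=\sum_aX_a$
be a finite sum and put $G=\sum_a\osc X_a$. For every $N$ there is a decomposition
$X=Y_1+\cdots+Y_N$ with $\sum_iR(Y_i)\leqslant\sum_aR(X_a)+9G/N$.
\end{corollary}

\begin{proof}
We may assume $G>0$. Write $X_a=b_a+G\lambda_aU_a$ with $b_a\in\R$, $U_a\in\U$ and
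$\lambda_a=\osc X_a/G$. Apply Proposition~\ref{prop:short} to the $U_a$ with costs
$R(U_a)$. Take $Y_i=G\mu_iU_i'$, and add both $\sum_ab_a$ and $G$ times the
residual to $Y_1$.
\end{proof}

\section{Stability of coherence}\label{sec:stability}

\subsection{Construction of the coherent approximation}

Fix $0<\delta\leqslant1$ and put $\omega_\delta=\delta\log_2(1/\delta)+5\delta$.

\begin{proposition}\label{prop:repair}
Let $F:\U\to\R$ satisfy \eqref{eq:ax-convex}. Suppose that it satisfies
\eqref{eq:ax-monetary} and \eqref{eq:ax-homogeneous} with some $\eta\geqslant0$ in
place of $\delta$, and that $|F(X)-F(X')|\leqslant\eta$ whenever $X\sim X'$. Then
there is a law-invariant coherent $\rho$ with
\[
 -3\eta\leqslant\rho(X)-F(X)\leqslant\omega_\delta+5\eta\qquad(X\in\U).
\]
\end{proposition}

\begin{proof}
The function $F^*(X)=\sup_{X'\sim X}F(X')$ is law invariant, and
$F\leqslant F^*\leqslant F+\eta$. By induction from \eqref{eq:ax-convex}, $F$
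satisfies Jensen's inequality for $2^m$ points with error $m\delta$. Given a
finite convex combination $Z=\sum_a\lambda_aX_a$ in $\U$, apply
Proposition~\ref{prop:short} with $N=2^m$ and costs $F^*(X_a)$. We obtain
\[
 F(Z)\leqslant F\Bigl(\sum_i\mu_iX_i'\Bigr)+9\cdot2^{-m}+\eta
 \leqslant\sum_a\lambda_aF^*(X_a)+m\delta+9\cdot2^{-m}+\eta.
\]
Choose the integer $m=\log_2(1/\delta)+\theta$ with $2\leqslant\theta<3$. Since
$\theta+9\cdot2^{-\theta}\leqslant5$ on this interval,
\begin{equation}\label{eq:jensen}
 F(Z)\leqslant\sum_a\lambda_aF^*(X_a)+\omega_\delta+\eta.
\end{equation}

For an arbitrary position $X$, define
\begin{equation}\label{eq:rho}
 \rho(X)=\inf\left\{\sum_at_a\bigl(F^*(X_a)+\omega_\delta+4\eta\bigr)
                    +\sup\Bigl(\sum_at_aX_a-X\Bigr)\right\},
\end{equation}
where the infimum runs over finite families $t_a\geqslant0$, $X_a\in\U$. For
$X\in\U$, the one-term family gives $\rho(X)\leqslant F(X)+\omega_\delta+5\eta$.
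For the lower bound, put $t=\sum_at_a$ and $u=\max\{1,t\}$, and write
$\sum_at_aX_a=tZ$ with $Z\in\U$. Using \eqref{eq:ax-homogeneous} twice and
\eqref{eq:ax-monetary} once,
\[
 F(X)\leqslant uF(X/u)+u\eta
 \leqslant uF(tZ/u)+\sup(tZ-X)+2u\eta
 \leqslant tF(Z)+\sup(tZ-X)+3u\eta.
\]
As $u\leqslant1+t$, inequality \eqref{eq:jensen} shows that every expression in
\eqref{eq:rho} is at least $F(X)-3\eta$.

In particular $\rho(0)$ is finite, and scaling the $t_a$ gives $\rho(0)=0$.
Formula~\eqref{eq:rho} is non-increasing and cash additive in $X$, so $\rho$ is
finite everywhere. Scaling and concatenating families prove positive homogeneity
and subadditivity. Finally, $\rho$ is invariant under automorphisms and hence law
invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}: part (1)]
By \eqref{eq:defect} and homogeneity, the restriction of $R$ to $\U$ satisfies the
hypotheses of Proposition~\ref{prop:repair} with $\eta=0$. Thus
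$R\leqslant\rho\leqslant R+\omega_\delta$ on $\U$. Cash additivity and homogeneity
of both functionals give \eqref{eq:surcharge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruction}: the upper bound]
Proposition~\ref{prop:repair} with $\eta=\delta$ provides law-invariant coherent
estimators $r_n$ with $|r_n-R_n|\leqslant\omega_\delta+5\delta$ on $[0,1]^n$. Let
$\mathsf D_kx$ repeat each coordinate of $x$ exactly $k$ times, and set
\[
 \widetilde R_n(x)=\limsup_{J\to\infty}r_{J!}(\mathsf D_{J!/n}x),\qquad x\in\R^n.
\]
The limit superior is finite and preserves the coherence axioms and permutation
invariance. Moreover, $\widetilde R_{kn}(\mathsf D_kx)=\widetilde R_n(x)$ for all
$k$ and $n$. By \cite[Proposition~6.1]{Kania}, any family of law-invariant
coherent estimators with these identities has the form
$\widetilde R_n(x)=\rho(P_x)$ for a law-invariant coherent $\rho$ on
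$L^\infty(0,1]$. For $x\in[0,1]^n$ we have
$|R_{J!}(\mathsf D_{J!/n}x)-R_n(x)|\leqslant\delta$, so
$|\rho(P_x)-R_n(x)|\leqslant\omega_\delta+6\delta$.
\end{proof}

\begin{remark}
The replication hypothesis must compare all sample sizes. Mix the mean loss and
the worst loss, giving the latter the weight $\min\{1,\delta\log_2n\}$. These
estimators are coherent, and one duplication changes them by at most $\delta$ on
$[0,1]^n$. Repeated duplication of $(0,1)$ changes the estimate by $(1-\delta)/2$.
\end{remark}

\subsection{An extremal rule}

The extremal example depends only on the mean, one quantile and the worst loss.
In this subsection and the next we work with losses $L=-X$, and put $R(X)=S(-X)$.

\begin{proof}[Proof of Theorem~\ref{thm:stability}: part (2)]
Define
\[
 \varphi(u)=\delta\log_2\Bigl(1+\frac{\min\{u,1\}}{6\delta}\Bigr),\qquad
 f(s,t)=s\varphi(t/s)\quad(s>0,\ t\geqslant0),\qquad f(0,t)=0.
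\]
The function $\varphi$ is concave and non-decreasing, with $\varphi(0)=0$. Both
$\varphi$ and its slope are at most $1/(6\log2)<1/4$. Hence $f$ is concave and
homogeneous, and so superadditive. It is non-decreasing and $1/4$-Lipschitz in
each variable. Also,
\begin{equation}\label{eq:halving}
 f(s,t/2)\geqslant f(s,t)-\delta s.
\end{equation}

Let $J=\lceil2/\delta\rceil\leqslant3/\delta$, so that $n\geqslant J^2$. On
$(0,1]$, take $n=J^2$ and use $n$ equal cells as scenarios. Put $p=(J-1)/n$. For a
loss $L$ write
\[
 a=\sup L,\qquad b=\E L,\qquad v=\inf\{y:\Pbb(L>y)\leqslant p\},
\]
and set
\[
 S(L)=\Psi(a,b,v)=\frac{a+b}2-f(a-b,a-v).
\]
By the slope bounds, $\Psi$ is non-decreasing in each variable on its domain
$a\geqslant\max\{b,v\}$. It is homogeneous and commutes with a common shift of its
arguments. Thus $R$ is law invariant, monetary and positively homogeneous.

For two losses $L_1,L_2$, put $s_i=a_i-b_i\leqslant\osc L_i$ and $t_i=a_i-v_i$.
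Their sum has $a\leqslant a_1+a_2$, $b=b_1+b_2$, and
\[
 v\leqslant\min\{v_1+a_2,a_1+v_2\}\leqslant a_1+a_2-(t_1+t_2)/2.
\]
Monotonicity of $\Psi$, then \eqref{eq:halving} and superadditivity, give
\[
 S(L_1+L_2)\leqslant\frac{a_1+a_2+b_1+b_2}2-f\Bigl(s_1+s_2,\frac{t_1+t_2}2\Bigr)
 \leqslant S(L_1)+S(L_2)+\delta(s_1+s_2).
\]
Hence $R$ is $\delta$-coherent.

Now fix a set $E$ of $J$ scenarios, and for $j\in E$ let
$L_j=\ind_{E\setminus\{j\}}$. Each $L_j$ has $(a,b,v)=(1,p,0)$. Their average
$\overline L=(1-1/J)\ind_E$ has $a=v=1-1/J$ and $b=p$. Since $p\leqslant1/J$ and
$\varphi(1)\leqslant1/4$,
\begin{equation}\label{eq:gap}
 S(\overline L)-S(L_j)=(1-p)\varphi(1)-\frac1{2J}
 \geqslant\varphi(1)-\frac{3\delta}8
 \geqslant\delta\log_2(1/\delta)-3\delta.
\end{equation}
If $\rho$ is coherent and $R\leqslant\rho\leqslant R+\omega\osc$, then
$S(\overline L)\leqslant J^{-1}\sum_j\rho(-L_j)\leqslant S(L_j)+\omega$. The
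assertion follows.
\end{proof}

The empirical restrictions of this population rule satisfy the hypotheses of
Theorem~\ref{thm:reconstruction}. By \eqref{eq:gap}, every convex functional
differs from it by at least $\frac12(\delta\log_2(1/\delta)-3\delta)$ at
$1-\overline L$ or at some $1-L_j$. This proves the last assertion of that theorem.

\subsection{Failure without law invariance}

Entropy is the standard source of approximately convex functions that are far
from convex \cite{CasiniPapini,DHR2000}. We adapt it to the monetary axioms.

\begin{proof}[Proof of Theorem~\ref{thm:stability}: part (3)]
Choose an even $K$ with $\delta\log_2(K/2)\geqslant2$. The scenarios are the
subsets $D\subseteq\{1,\ldots,K\}$ of size $K/2$, together with one further point
$*$. For $1\leqslant a\leqslant K$, let $Z_a(*)=1$, and let $Z_a(D)$ be $1$ if
$a\in D$ and $-1$ otherwise. The average of the $Z_a$ is $\ind_{\{*\}}$. For
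$\lambda\in[0,\infty)^K$, put $|\lambda|=\sum_a\lambda_a$ and
\[
 H(\lambda)=\sum_{a:\lambda_a>0}\lambda_a\log_2\frac{|\lambda|}{\lambda_a},\qquad
 \Phi(\lambda,L)=\delta H(\lambda)+\max\Bigl(L-\sum_a\lambda_aZ_a\Bigr),\qquad
 S(L)=\inf_\lambda\Phi(\lambda,L).
\]

Let $D$ index the $K/2$ smallest weights, and let $w$ be their sum. Each is at
most $2|\lambda|/K$, so $\delta H(\lambda)\geqslant2w$. Also,
$-\sum_a\lambda_aZ_a(D)=|\lambda|-2w$. Consequently
\begin{equation}\label{eq:coercive}
 \Phi(\lambda,L)\geqslant\min L+|\lambda|.
\end{equation}
As $\Phi(0,L)=\max L$, the infimum is attained at some $\lambda$ with
$|\lambda|\leqslant\osc L$. The functional $R$ is monetary and positively
homogeneous. The entropy inequality
$H(\lambda+\lambda')\leqslant H(\lambda)+H(\lambda')+|\lambda|+|\lambda'|$, applied
to two minimisers, proves \eqref{eq:defect}.

Taking $\lambda=e_a$ gives $S(Z_a)\leqslant0$. By \eqref{eq:coercive} and
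evaluation at $*$, we have
$\Phi(\lambda,\ind_{\{*\}})\geqslant\max\{|\lambda|,1-|\lambda|\}\geqslant1/2$. If
$\rho$ is coherent and $|R-\rho|\leqslant\omega\osc$, then
\[
 \tfrac12-\omega\leqslant\rho(-\ind_{\{*\}})
 \leqslant\frac1K\sum_a\rho(-Z_a)\leqslant2\omega.
\]
Thus $\omega\geqslant1/6$. To obtain an example on $(0,1]$, compose $R$ with
averaging over equal cells, which does not increase oscillation.
\end{proof}

\section{The Shapley--Folkman bound}\label{sec:SF}

\subsection{Selecting one law from each set}

Since $\conv\sum_iA_i=\sum_i\conv A_i$, the following proposition contains the
upper bound in Theorem~\ref{thm:SF}.

\begin{proposition}\label{prop:SF}
For each $1\leqslant i\leqslant N$, let finitely many $X_{ia}\in\U$, real costs
$\gamma_{ia}$ and a probability vector $(\lambda_{ia})_a$ be given. Put
$Y=\sum_{i,a}\lambda_{ia}X_{ia}$. There are indices $a_i$ and positions
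$X_i\sim X_{ia_i}$ such that $W=Y-\sum_iX_i$ satisfies \eqref{eq:SF} and
$\sum_i\gamma_{ia_i}\leqslant\sum_{i,a}\lambda_{ia}\gamma_{ia}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:transfer}, with all $\mu_i=1$, it suffices to work on
$\Omega_n$. Put $q_{ia}=X_{ia}^\downarrow$ and
$Q(\lambda)=\sum_{i,a}\lambda_{ia}q_{ia}$. Then $Y\in\Pi(Q(\lambda))$. We change the
weights in stages, never increasing the total cost, until they are all zero or one.

\emph{Initial reduction.} Apply Lemma~\ref{lem:sparse} with $K=N$ to each $i$. The
new weights $\lambda^0$ have at most $3N^2$ non-zero entries, and
$\|Q(\lambda^0)-Q(\lambda)\|_\infty\leqslant1$.

\emph{One round.} Call a weight fractional if it lies in $(0,1)$, and let $r$ be
the current number of fractional weights. Suppose that $r\geqslant16$, and set
$K=\lfloor r/16\rfloor\geqslant r/32$. At most $r/2$ indices $i$ have fractional
weights. The part $Q_{\rm fr}$ of $Q$ contributed by the fractional weights is
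therefore a non-increasing vector in $[0,r/2]^n$. Let
\[
 G=\bigl\{\lfloor ne^{-l/\sqrt K}\rfloor,\ n-\lfloor ne^{-l/\sqrt K}\rfloor:
          l=0,\ldots,K-1\bigr\}.
\]
This set has at most $2K$ elements and contains $0$ and $n$. Vary only the
fractional weights, keep them non-negative, and preserve:
\begin{enumerate}
\item their sum for each $i$;
\item the at most $2K$ coordinates of $Q_{\rm fr}$ selected by Lemma~\ref{lem:pin};
\item the sum of the first $k$ coordinates of $Q_{\rm fr}$, for each $k\in G$.
\end{enumerate}
These are at most $r/2+4K\leqslant3r/4$ linear equations. A basic solution of least
cost has at most $3r/4$ fractional weights.

Let $v$ be the resulting change of $Q$. Lemma~\ref{lem:pin} gives
$\|v\|_\infty\leqslant r/(2K)\leqslant16$. The partial sums of $v$ vanish on $G$, so
\[
 \Bigl|\sum_{j\leqslant k}v_j\Bigr|\leqslant16\operatorname{dist}(k,G).
\]
For $0<k<n$, put $k'=\min\{k,n-k\}$ and $s=\log(n/k')$. By symmetry of $G$,
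$\operatorname{dist}(k,G)=\operatorname{dist}(k',G)\leqslant k'$. If $s^2<K$, take
$l=\lfloor s\sqrt K\rfloor\leqslant K-1$. Then
$k'\leqslant\lfloor ne^{-l/\sqrt K}\rfloor\leqslant k'e^{1/\sqrt K}$, so the distance
is at most $2k'/\sqrt K$. Thus
\begin{equation}\label{eq:round}
 \Bigl|\sum_{j\leqslant k}v_j\Bigr|\leqslant
 \begin{cases}
 16k',&K\leqslant s^2,\\
 32k'/\sqrt K,&K>s^2.
 \end{cases}
\end{equation}

\emph{Summing the rounds.} Repeat until $r<16$, and call the resulting weights
$\lambda^1$. Fix $k$. In a round with $K\leqslant s^2$ we have
$16\leqslant r\leqslant32\min\{N,s\}^2$. Since $r$ decreases geometrically and
$\Lambda_N(k'/n)=1+\log\min\{N,1+s\}$, there are at most $C\Lambda_N(k'/n)$ such
rounds. The sum of $K^{-1/2}\leqslant(32/r)^{1/2}$ over all rounds is bounded by an
absolute constant. Hence \eqref{eq:round} gives an absolute $C_1$ with
\begin{equation}\label{eq:total}
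 |T_k(Q(\lambda^1))-T_k(Q(\lambda^0))|\leqslant C_1k'\Lambda_N(k'/n)
 \qquad(0<k<n).
\end{equation}
The two vectors have equal sums, because $n\in G$ in every round.

At most seven indices $i$ still have fractional weights. For every $i$, choose
$a_i$ of least cost in the support of $(\lambda^1_{ia})_a$. The cost does not
increase, and $q=\sum_iq_{ia_i}$ satisfies $\|q-Q(\lambda^1)\|_\infty\leqslant7$.

\emph{The residual.} Define $\phi\in\R^n$ by $\phi_j=C_1\Lambda_N(j/n)$ and
$\phi_{n+1-j}=-\phi_j$ for $j\leqslant n/2$, with middle entry zero if $n$ is odd.
This vector is non-increasing and has sum zero. Moreover,
\[
 T_k(\phi)=\sum_{j\leqslant k'}\phi_j\geqslant C_1k'\Lambda_N(k'/n).
\]
By \eqref{eq:total} and Rado's theorem,
$\Pi(Q(\lambda^0))\subseteq\Pi(Q(\lambda^1)+\phi)$. Using \eqref{eq:perm} for this
sum, and for the initial and final changes of weights, we obtain
\[
 Y\in\sum_i\Pi(q_{ia_i})+\Pi(\phi)+8[-1,1]^n.
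\]
Theorem~\ref{thm:rounding} provides rearrangements $X_i$ of $q_{ia_i}$ with
$W\in\Pi(\phi)+9[-1,1]^n$. Each $\|\cdot\|_{(t)}$ is a monotone
permutation-invariant norm, so \eqref{eq:Lambda-ES} yields
\[
 \|W\|_{(t)}\leqslant\|\phi\|_{(t)}+9
 \leqslant2C_1\ES_t(-\Lambda_N)+9\leqslant(4C_1+9)\Lambda_N(t).\qedhere
\]
\end{proof}

\subsection{A matching construction}

We construct pairs of laws whose expected-shortfall curves differ by Haar
functions of the logarithm of the tail level.

\begin{proposition}\label{prop:haar}
For every $\Omega$ and $N$ there are $Z_i^+,Z_i^-\in\U$, $1\leqslant i\leqslant N$,
with the following property. Put $Y=\frac12\sum_i(Z_i^++Z_i^-)$. If positions $X_i$
and signs $\epsilon_i$ satisfy $\ES_t(X_i)\leqslant\ES_t(Z_i^{\epsilon_i})$ for all
$i$ and all $t\in\Omega$, then
\[
 \ES_t\Bigl(Y-\sum_iX_i\Bigr)\geqslant\frac{\Lambda_N(t)-4}{12}\qquad(t\in\Omega).
\]
\end{proposition}

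\begin{proof}
On $\Omega_n$, let $m=\lfloor\log_2n\rfloor$ and $t_l=2^{m-l}/n$. On $(0,1]$, let
$m=N$ and $t_l=2^{-l}$. In both cases, $t_l\in\Omega$ and $t_l>2^{-l-1}$ for
$0\leqslant l\leqslant m$, and consecutive levels differ by a factor of two.

Call an integer $h\geqslant1$ admissible if $2^{h+1}\leqslant\min\{N,m\}$. For each
admissible $h$, take all dyadic intervals $I$ of integers in $[2^h,2^{h+1})$ with
at least two elements. There are $2^h-1$ of them, and fewer than $N$ in total. They
will index the summands; all remaining $Z_i^\pm$ are zero.

Let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and zero
elsewhere. Its support lies in $[2,m-1]$. Define $d_I$ on $\Omega$ by
\[
 d_I=2\psi_I(l)-\psi_I(l+1)\quad\text{on }(t_{l+1},t_l],\qquad0\leqslant l<m,
\]
and let it vanish elsewhere. Its integral over $(t_{l+1},t_l]$ is
$t_l\psi_I(l)-t_{l+1}\psi_I(l+1)$. Therefore
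\begin{equation}\label{eq:hardy}
 \E[d_I\ind_{(0,t_l]}]=t_l\psi_I(l),\qquad\E d_I=0.
\end{equation}
The function $d_I$ vanishes at both ends of $\Omega$ and has total variation at
most $12$. The Jordan decomposition gives $d_I=6(Z_I^--Z_I^+)$ with non-decreasing
$Z_I^\pm\in\U$. By \eqref{eq:hardy}, the difference $\ES_t(Z_I^+)-\ES_t(Z_I^-)$ is
$\psi_I(l)/6$ at $t=t_l$, and zero at $t=1$.

Put $W=Y-\sum_iX_i$. Subadditivity gives
$\ES_t(W)\geqslant\ES_t(Y)-\sum_i\ES_t(Z_i^{\epsilon_i})$. Since expected shortfall
is additive on non-decreasing positions, it follows that
\begin{equation}\label{eq:haar}
 \ES_1(W)\geqslant0,\qquad
 \ES_{t_l}(W)\geqslant-\frac1{12}\sum_I\epsilon_I\psi_I(l).
\end{equation}
For admissible $h$, start from $I=[2^h,2^{h+1})$ and repeatedly pass to the half on
which $\epsilon_I\psi_I=-1$. After $h$ steps we reach an integer $l<2^{h+1}$ for
which the last expression in \eqref{eq:haar} equals $h/12$.

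Fix $t\in\Omega$ and put $M=\min\{N,\log_2(1/t)\}$, so that
$\Lambda_N(t)\leqslant1+\log(1+M)$. If $M<4$, then $\Lambda_N(t)<4$, and
$\ES_t(W)\geqslant\ES_1(W)\geqslant0$ suffices. Otherwise
$h=\lfloor\log_2M\rfloor-1$ is admissible; on $\Omega_n$ this uses
$t\geqslant1/n$. The corresponding level satisfies $t_l>2^{-2^{h+1}}\geqslant t$.
Hence
\[
 12\ES_t(W)\geqslant h\geqslant\log_2M-2\geqslant\Lambda_N(t)-4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SF}]
The upper bound follows from Proposition~\ref{prop:SF}. For the converse, let
$A_i$ consist of the positions equidistributed with $Z_i^+$ or $Z_i^-$. Apply
Proposition~\ref{prop:haar} and use $\|W\|_{(t)}\geqslant\ES_t(W)$.
\end{proof}

\section{Risk sharing without convexity}\label{sec:sharing}

\begin{proof}[Proof of Theorem~\ref{thm:sharing}: the upper bound]
Allow each participant a finite lottery over shares, and define
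\[
 V_0(X)=\inf\left\{\sum_{i,a}\lambda_{ia}R_i(X_{ia})
        +\rho\Bigl(X-\sum_{i,a}\lambda_{ia}X_{ia}\Bigr)\right\}.
\]
Here $X_{ia}\in\U$ and each $(\lambda_{ia})_a$ is a probability vector. This
functional is finite and at most $V$. Mixing lotteries shows that it is convex,
so $V_0\leqslant\overline V$.

Given such lotteries, apply Proposition~\ref{prop:SF} with costs $R_i(X_{ia})$. By
\eqref{eq:SF}, \eqref{eq:Lambda-ES} and \eqref{eq:order}, its residual satisfies
$\rho(W)\leqslant\rho(-|W|)\leqslant C\rho(-\Lambda_N)$. Law invariance of the
costs and subadditivity of $\rho$ give
\[
 V(X)\leqslant\sum_iR_i(X_i)+\rho(X-Y+W)
 \leqslant\sum_{i,a}\lambda_{ia}R_i(X_{ia})+\rho(X-Y)+C\rho(-\Lambda_N).
\]
Taking the infimum proves $V\leqslant\overline V+C\rho(-\Lambda_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharing}: the lower bound]
Take $Z_i^\pm$ and $Y$ from Proposition~\ref{prop:haar}, and put
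\[
 R_i(X)=\min_{\epsilon\in\{+,-\}}\ \sup_{t\in\Omega}
        \bigl\{\ES_t(X)-\ES_t(Z_i^\epsilon)\bigr\}.
\]
Each supremum is convex, law invariant and monetary. Infima of this form appear in
the representation of risk-averse capital rules in \cite{MaoWang2020}. Since
$R_i(Z_i^\pm)\leqslant0$, the function $V$ is non-positive at $\sum_iZ_i^+$ and at
$\sum_iZ_i^-$. Their midpoint is $Y$, so $\overline V(Y)\leqslant0$.

For arbitrary shares $X_i$, the positions $X_i'=X_i+R_i(X_i)$ satisfy the
hypothesis of Proposition~\ref{prop:haar}, with the minimising signs. Put
$W=Y-\sum_iX_i'$. By \eqref{eq:Lambda-ES},
$12\ES_t(W)\geqslant\ES_t(-\Lambda_N)-5$ for every $t\in\Omega$. Now
\eqref{eq:order} gives
\[
 \sum_iR_i(X_i)+\rho\Bigl(Y-\sum_iX_i\Bigr)=\rho(W)
 \geqslant\frac{\rho(-\Lambda_N)-5}{12}.
\]
The same bound holds for $V(Y)$, and hence for $V(Y)-\overline V(Y)$.
\end{proof}

On $(0,1]$, let $c_\rho(t)=\rho(-\ind_{(0,t]})$ be the Bernoulli profile. By
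\cite{Kania}, $\rho$ is uniformly estimable on a common bounded support exactly
when $c_\rho(0+)=0$. The same profile governs the growth of the gap.

\begin{corollary}\label{cor:profile}
Let $\rho$ be law invariant and coherent on $L^\infty(0,1]$. Then
$\Gamma_N(\rho)=o(\log N)$ if and only if $c_\rho(0+)=0$. Moreover,
$\sup_N\Gamma_N(\rho)<\infty$ whenever
\begin{equation}\label{eq:dini}
 \int_1^\infty c_\rho(e^{1-s})\,\frac{ds}s<\infty.
\end{equation}
If $\rho$ is comonotonically additive, \eqref{eq:dini} is also necessary.
\end{corollary}

\begin{proof}
By \eqref{eq:Lambda}, $\Lambda_N=1+\int_1^N\ind_{(0,e^{1-s}]}\,ds/s$, and the
Riemann sums converge uniformly. Sublinearity therefore gives
\[
 \rho(-\Lambda_N)\leqslant1+\int_1^Nc_\rho(e^{1-s})\,\frac{ds}s,
\]
with equality under comonotonic additivity. The right side is $o(\log N)$ when
$c_\rho(0+)=0$. Conversely, $\Lambda_N\geqslant(\log N)\ind_{(0,e^{1-N}]}$, so
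$\rho(-\Lambda_N)\geqslant c_\rho(0+)\log N$. All the assertions now follow from
Theorem~\ref{thm:sharing}.
\end{proof}

\end{document}
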